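\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{Maximal control invariant sets can be robustly universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which convex sets occur as faces of the maximal control invariant set of a discrete-time linear system whose state and input constraints are polytopes with the origin in their interiors. Take any controllable single-input system of this kind with $n\ge5$ states. We show that two linear state constraints can be added so that every nonempty compact convex set of dimension at most $n-3$ is affinely isomorphic to an exposed face of the resulting maximal control invariant set. This property survives all sufficiently small perturbations of the dynamics and of the constraints. The dimension is optimal: whatever the number of inputs, there is no open set of systems having all convex bodies of dimension $n-2$ as faces. The result is illustrated by a five-state system with twelve state constraints whose maximal control invariant set has an affine copy of every planar convex body as a face.
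\end{abstract}

\section{Introduction}

The maximal control invariant set collects the states from which the constraints on a system can be respected forever. It has been studied since \cite{Bertsekas}, and it bounds the domain of every safe controller, predictive controllers included; see the monograph \cite{BlanchiniMiani}.

For linear systems with polytopic constraints, the set is approached from outside or from inside by iterating the one-step operator \cite{Bertsekas,GutmanCwikel,RunggerTabuada}. The iterates are polytopes whose descriptions grow quickly. Fiacchini and Alamir \cite{FiacchiniAlamir} avoid this growth by keeping the $N$-step sets implicit, as projections of polyhedra. To compare their sets with the maximal one in high dimension, they use a system assembled from planar subsystems, for which the maximal set is a computable polytope. This raises the question of what the maximal set looks like in general.

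Answers are known in special cases. For an asymptotically stable system without input, and bounded constraints with the origin in their interior, the set is a polytope \cite{GilbertTan}. With input constraints only, the relevant sets are infinite sums of linear images of the input set, and they may have infinitely many faces \cite{Fijalkow}. Recent negative results concern computation: verifying control invariance of a polytope is coNP-complete \cite{VillanuevaHouska}, and global stability of linear predictive control is undecidable \cite{Lofberg}. They leave room for a structure theory. One could expect, at least for generic data, that a set defined by finitely many linear relations has only special kinds of faces.

In this paper we show that this expectation is false. Every controllable single-input system with $n\ge5$ states, constrained by polytopes with the origin in their interiors, admits two additional state constraints for which \emph{all} nonempty compact convex sets of dimension at most $n-3$ occur, up to affine isomorphism, as exposed faces of the \emph{same} maximal control invariant set. This holds on a whole neighbourhood of the data (Theorem~\ref{th:main}). We also prove that $n-3$ cannot be replaced by $n-2$ on any open set of data (Theorem~\ref{th:bound}).

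Several ideas are borrowed. Convex sets containing all convex sets of a lower dimension as sections were constructed by Grz\k{a}\'slewicz \cite{Grzaslewicz}, without any dynamics. That optimal paths of convex, and even linear, dynamic programs can be chaotic is known from \cite{BoldrinMontrucchio,NishimuraYano}. To cope with perturbations we use a semigroup of limit maps, as in \cite{MNT}, and the commutator iteration of Solovay and Kitaev \cite{DawsonNielsen,Kuperberg}. To our knowledge, universality of maximal control invariant sets has not been shown before, even for specially tuned data.

\paragraph{Notations}
The unit box of $\R^n$ is $\B^n$, the vector of ones is $\mathbf 1$, the Euclidean norm is $|\cdot|$ and Minkowski addition is $\oplus$. Interior, relative interior and affine hull are $\inte$, $\ri$ and $\aff$. A \emph{face} of a convex set $C$ is a convex subset that contains every segment of $C$ whose relative interior it meets. It is \emph{exposed} if it is the set of maximizers over $C$ of a linear function. A \emph{word} $w$ is a finite string of signs $\pm1$, of length $|w|$, and concatenation is written by juxtaposition. Infinite sign sequences $\sigma=(\sigma_0,\sigma_1,\ldots)$ carry the product topology, in which they form a compact space.

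\section{Problem formulation and preliminary results}

Consider the system
\begin{equation}\label{eq:system}
x^+=Ax+Bu,\qquad x\in X=\{x\in\R^n: Fx\le\mathbf 1\},\qquad u\in U=\{u\in\R^m: Gu\le \mathbf 1\},
\end{equation}
with $X$ and $U$ bounded. Its \emph{data} are the matrices $(A,B,F,G)$. Neighbourhoods of the data refer to their entries, the sizes being fixed. A trajectory is \emph{admissible} if $x_t\in X$ and $u_t\in U$ for all $t\ge0$. The maximal control invariant set $C_\infty$ is the set of initial states of admissible trajectories. It is compact and convex, and it contains the origin.

We call a convex set \emph{$d$-universal} if every nonempty compact convex subset of $\R^d$ is affinely isomorphic to one of its faces. The problem is to determine when $C_\infty$ can be $d$-universal on an open set of data. The next assumption is in force until the end of Section~\ref{sec:main}.

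\begin{assumption}\label{ass:main}
The pair $(A,B)$ is controllable, $m=1$, and $n=d+3$ with $d\ge2$. A polytope $X_0\subset\R^n$ and a compact interval $U$ are given, each with the origin in its interior.
\end{assumption}

\subsection{Construction}

For $\nu>0$, let $c$ be the vector with $c^TA^iB=0$ for $0\le i\le n-2$ and $c^TA^{n-1}B=\nu$. Along a trajectory put $v_t=c^Tx_t$. Then the \emph{window}
\[
\xi_t=(v_t,\ldots,v_{t+n})=(c^Tx_t,\ \ldots,\ c^TA^{n-1}x_t,\ c^TA^nx_t+\nu u_t)
\]
is an invertible linear function of $(x_t,u_t)$, and its first $n$ entries determine $x_t$. This is the controller canonical form: unconstrained trajectories correspond bijectively to real sequences $v$. The constraints $x_t\in X_0$, $u_t\in U$ become $\xi_t\in P$ for a polytope $P$ with $0\in\inte P$. Fix $\nu$ so small that $P\subset\inte\B^{n+1}$.

The state constraint set $X$ is obtained from $X_0$ by imposing
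\begin{equation}\label{eq:two}
|v_t+v_{t+1}+\cdots+v_{t+d}|+\eps\,v_{t+d+1}-\eps^3v_{t+d+2}\le\delta\,(2+v_t),
\end{equation}
where $0<\delta\le1/2$ and $\eps\ge0$ are parameters. Since $d+2=n-1$, these are two linear inequalities on $x_t$. They read
\begin{equation}\label{eq:a}
\sum_{i=0}^{n-1}a_{s,i}\,v_{t+i}\le2\delta\quad(s=\pm1),\qquad a_s=(s-\delta,\ s,\ldots,s,\ \eps,\ -\eps^3).
\end{equation}

With $\nu$ fixed, $c$ depends continuously on $(A,B)$. A small perturbation of the data therefore amounts to a small perturbation of the vectors $a_{\pm1}$ and of the inequalities of $P$. We work with such perturbations from now on.

\section{Active constraints condition for exposed faces}

A sign sequence $\sigma$ selects one of the two constraints at each time. We first describe the sequences that keep the selected constraints active:
\begin{equation}\label{eq:active}
\sum_{i=0}^{n-1}a_{\sigma_t,i}\,v_{t+i}=2\delta\qquad\forall t\ge0.
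\end{equation}
Below, $\kappa$ denotes constants that depend on $d$ only.

\begin{lemma}\label{lem:sol}
Suppose that $|a_{s,d}|\ge1/2$, that $|a_{s,i}|\le2|a_{s,d}|$ for $i<d$, and that
\[
\vartheta:=\max_s\frac{4|a_{s,d+1}|+16|a_{s,d+2}|}{|a_{s,d}|}\le\frac16 .
\]
For every $\sigma$ and $y\in\R^d$, equation \eqref{eq:active} has exactly one solution $v(\sigma,y)$ with $(v_0,\ldots,v_{d-1})=y$ and $\|v\|:=\sup_t4^{-t}|v_t|<\infty$. Each entry is affine in $y$ and continuous in $(\sigma,y,a_{\pm1})$.

For a word $w$ of length $L$, let $g(w,\sigma)$ be the affine map sending $y$ to the entries $(v_L,\ldots,v_{L+d-1})$ of $v(w\sigma,y)$. Then, for all $w,w',\sigma,\sigma',y$,
\begin{gather}
g(ww',\sigma)=g(w',\sigma)\,g(w,w'\sigma),\label{eq:cocycle}\\
|g(w,\sigma')y-g(w,\sigma)y|\le\kappa\vartheta\,\big(1+|g(w,\sigma)y|\big).\label{eq:future}
\end{gather}
\end{lemma}

\begin{proof}
Solving the $t$-th equation for $v_{t+d}$ turns \eqref{eq:active} into a fixed point problem $v=\mathcal T_\sigma v$ on the sequences of finite norm that begin with $y$. The Lipschitz constant of $\mathcal T_\sigma$ is at most $2\sum_{j\ge1}4^{-j}+\vartheta\le5/6$. This gives existence, uniqueness and $\|v(\sigma,y)\|\le\kappa(1+|y|)$. The iterates started at $(y,0,0,\ldots)$ converge uniformly for bounded $y$. Each of their entries is affine in $y$, continuous in $(y,a_{\pm1})$, and depends on finitely many signs. This proves the first part.

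Put $v=v(w\sigma,y)$, $v'=v(w\sigma',y)$ and $\bar y=g(w,\sigma)y$. By uniqueness, the tail of $v$ from time $L$ is $v(\sigma,\bar y)$. This gives \eqref{eq:cocycle}, and also $|v_t|\le\kappa4^{t-L}(1+|\bar y|)$ for $t\ge L$. The sequence $\mathcal T_{w\sigma'}v-v$ vanishes before index $L+d$, and its other entries involve only that tail. Hence
\[
\|v'-v\|\le6\,\|\mathcal T_{w\sigma'}v-v\|\le\kappa4^{-L}(1+|\bar y|).
\]
Let $\Delta=\max_{t<L+d}4^{-t}|v'_t-v_t|$. The two sequences begin with $y$ and satisfy the same first $L$ equations, so $\Delta\le\frac23\Delta+\vartheta\|v'-v\|$. Thus $\Delta\le\kappa\vartheta4^{-L}(1+|\bar y|)$, which yields \eqref{eq:future}.
\end{proof}

Let $\xi_t(\sigma,y)$ be the windows of $v(\sigma,y)$, and define
\begin{equation}\label{eq:Ksigma}
K_\sigma=\{y\in\R^d:\ \xi_t(\sigma,y)\in P\ \ \forall t\ge0\}.
\end{equation}
The purpose of the two small terms in \eqref{eq:two} is to turn all these sets into faces.

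\begin{theorem}\label{th:faces}
Let Assumption~\ref{ass:main} hold and $0<\eps\le\min\{\delta/4,1/128\}$. For all data close enough to those constructed above, every nonempty $K_\sigma$ is affinely isomorphic to an exposed face of $C_\infty$.
\end{theorem}

\begin{proof}
For nearby data Lemma~\ref{lem:sol} applies, $P\subseteq\B^{n+1}$, and
\begin{equation}\label{eq:open}
|a_{s,i}|\le2,\quad a_{s,n-2}\ge\frac\eps2,\quad \frac{\eps^3}2\le-a_{s,n-1}\le2\eps^3,\quad \sum_i|a_{1,i}+a_{-1,i}|<4\delta .
\end{equation}
Fix $\sigma$. We first find summable multipliers $\mu_t>0$ such that
\begin{equation}\label{eq:mu}
-a_{\sigma_t,n-1}\,\mu_t=\sum_{j=1}^{n-1}a_{\sigma_{t+j},\,n-1-j}\,\mu_{t+j}\qquad\forall t\ge0 .
\end{equation}
Put $\theta=\eps/16$. Start from $\mu_N=1$ and $\mu_t=0$ for $t>N$, and solve \eqref{eq:mu} backwards for $t<N$. Suppose that $\mu_{t+1}>0$ and $0\le\mu_{k+1}\le\theta\mu_k$ for all $k>t$. The terms with $j\ge2$ then have total size at most $2\theta\mu_{t+1}/(1-\theta)\le\eps\mu_{t+1}/4$. The right-hand side therefore lies between $\eps\mu_{t+1}/4$ and $3\mu_{t+1}$, so that $\mu_t>0$ and
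\[
\frac{\eps^3}{6}\,\mu_t\le\mu_{t+1}\le8\eps^2\mu_t\le\theta\mu_t .
\]
By induction this holds for all $t<N$. Normalize $\mu_0=1$ and let $N\to\infty$ along a subsequence. The limit solves \eqref{eq:mu} and satisfies $(\eps^3/6)^t\le\mu_t\le\theta^t$.

For an admissible trajectory, consider the absolutely convergent series of nonnegative terms
\[
\sum_{t\ge0}\mu_t\Big(2\delta-\sum_{i=0}^{n-1}a_{\sigma_t,i}\,v_{t+i}\Big).
\]
By \eqref{eq:mu}, the coefficient of $v_k$ vanishes for all $k\ge n-1$. The sum is thus an affine function $\psi(x_0)$, nonnegative on $C_\infty$. The set $\Phi=\{x\in C_\infty:\psi(x)=0\}$ consists of the initial states of the admissible trajectories satisfying \eqref{eq:active}. If nonempty, it is an exposed face.

Such a trajectory is bounded, so it is $v(\sigma,y)$ for some $y\in K_\sigma$. Conversely, let $y\in K_\sigma$. By the last inequality in \eqref{eq:open}, the slacks of the two constraints \eqref{eq:a} along $v(\sigma,y)$ have a positive sum at each time. One of them is zero, so $v(\sigma,y)$ is admissible. Hence $\Phi$ is the image of $K_\sigma$ under the injective affine map that sends $y$ to the initial state of $v(\sigma,y)$.
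\end{proof}

\section{Robust universality}\label{sec:main}

It remains to find, for a given convex set $K$, a sequence $\sigma$ with $K_\sigma=K$. The signs act as commands that move $K$ by affine maps. We repeatedly bring $K$ very close to a constraint, so that points outside $K$ violate it while points of $K$ do not. The difficulty is that unlimited precision is needed, whereas a perturbation changes the effect of each command by a fixed amount and makes it depend on all later commands.

\subsection{Coarse motions}

For $\delta=\eps=0$, the solutions of \eqref{eq:active} have period $d+1$. Their windows are $W\Pi^ty$, where $W$ is an injective linear map and $\Pi y=(y_2,\ldots,y_d,-y_1-\cdots-y_d)$. Using the unperturbed $P$, let $\phi(y)$ be the least $\lambda\ge0$ such that $W\Pi^ty\in\lambda P$ for all $t$. This function is continuous, positively homogeneous and positive outside the origin. Put $D_\lambda=\{y\in\R^d:|y|\le\lambda\rho\}$, with $\rho>0$ so small that $\phi<1$ on $D_3$.

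Let $\G$ be the group of affine maps of $\R^d$ with positive determinant, and $\G_0$ the subgroup with determinant one. Give $\G$ a right-invariant Riemannian distance and write $\ell(g)=\dist(g,I)$. Closed balls are compact, and
\[
\dist(g,h)=\ell(gh^{-1}),\qquad \ell(gh)\le\ell(g)+\ell(h),\qquad \ell(g^{-1})=\ell(g).
\]
We fix three constants, in this order.
\begin{itemize}
\item Choose $r>0$ such that every $g$ with $\ell(g)\le8r$ moves the points of $D_2$ by less than $\rho/20$, and left multiplication by $g$ is $2$-Lipschitz.
\item Fix a homothety $h_0:y\mapsto\lambda_0y$ with $0<\lambda_0<1$ and $\ell(h_0)\le r$. Choose $\eta\in(0,r/4]$ small enough for Lemma~\ref{lem:SK} in the Appendix, and such that every map within $\eta$ of $h_0$ is a strict contraction sending $D_{1/2}$ into itself.
\item Put $\zeta=\eta/7$.
\end{itemize}
A set $Y\subset\R^d$ is \emph{safe} for $(w,\sigma)$ if $\xi_t(w\sigma,y)\in\inte P$ for all $y\in Y$ and $t<|w|$. For compact $Y$ this is an open condition on $\sigma$. All words used from now on have even length.

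\begin{lemma}\label{lem:coarse}
For every sufficiently small $\delta>0$, the following hold for all data in a neighbourhood of those with $\eps=0$.
\begin{enumerate}
\item[(a)] For all $w,\sigma,\sigma'$, we have $g(w,\sigma)\in\G$ and $\dist(g(w,\sigma),g(w,\sigma'))\le\zeta$.
\item[(b)] For each $h\in\G$ with $\ell(h)\le2r$ there is a nonempty word $w_h$ such that, for all $\sigma$, $\dist(g(w_h,\sigma),h)\le\zeta$ and $D_2$ is safe for $(w_h,\sigma)$.
\item[(c)] There are a word $w_\circ$ and points $y^-,y^+\in D_{1/8}$ such that, for all $\sigma$, $\ell(g(w_\circ,\sigma))\le\zeta$, the point $y^-$ is safe for $(w_\circ,\sigma)$, and $\xi_t(w_\circ\sigma,y^+)\notin P$ for some $t<|w_\circ|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the unperturbed data with $\eps=0$, for which \eqref{eq:active} reads
\[
v_{t+d}=-(v_t+\cdots+v_{t+d-1})+\sigma_t\delta\,(2+v_t).
\]
Represent $y$ by $z=(2+y_1,\ldots,2+y_d,\ 2-y_1-\cdots-y_d)$, with entries indexed by $0,\ldots,d$ modulo $d+1$. Affine maps become matrices with column sums one, and $\Pi$ becomes the shift $(\Pi z)_i=z_{i+1}$. With $e_i$ the coordinate vectors, the matrices $L_{i,j}=(e_j-e_i)e_i^T$, $i\ne j$, form a basis of the Lie algebra of $\G$. One step of the recurrence is $z^+=\Pi(I+\sigma_t\delta L_{0,-1})z$. After $t$ steps, therefore, $y$ is sent to $\Pi^tM_ty$, where
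\begin{equation}\label{eq:M}
M_0=I,\qquad M_{t+1}=(I+\sigma_t\delta L_{t,t-1})M_t .
\end{equation}
Moreover $\xi_t(\sigma,y)=W\Pi^tM_ty+O(\delta)$, uniformly as long as $M_ty$ is bounded.

For distinct $i,j,k$ we have $[L_{j,k},L_{i,j}]=L_{i,k}-L_{i,j}$. Hence the matrices $L_{i,i-1}$ generate the whole Lie algebra. The Rashevsky--Chow theorem \cite[Ch.~5]{AgrachevSachkov} then says that any two points of a connected open subset of $\G$ are joined, inside that subset, by finitely many arcs of the form $\tau\mapsto\exp(\pm\tau L_{i,i-1})g$. Applying it in small balls, we can approximate any continuous path uniformly by such arcs.

Take a block of $2(d+1)$ signs with $+1$ in its first half and $-1$ in its second, and overwrite the two positions congruent to $i$ with a common sign $\pm1$. By \eqref{eq:M}, this block multiplies $M_t$ on the left by $I\pm2\delta L_{i,i-1}+O(\delta^2)$. Repeating it follows a given arc with error $O(\delta)$. Thus, given a path starting at $I$ and a tolerance, for every small $\delta$ there is a nonempty word $w$ with the following properties, up to that tolerance: $M_{|w|}$ is the endpoint of the path, every $M_t$ with $t\le|w|$ lies on the path, and every point of the path is matched by $d+1$ consecutive $M_t$ with $t<|w|$. Also $\Pi^{|w|}=I$.

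For (b), take a finite $\zeta/3$-net of the ball $\{\ell\le2r\}$, and follow the minimizing geodesics from $I$ to its points with tolerance at most $\zeta/3$. These paths keep $D_2$ inside $D_3$, where $\phi<1$. So $D_2$ is safe if the tolerance and $\delta$ are small.

For (c), take $e\in\R^d$ with $\phi(e)=1$, and $y^\pm=\pm\lambda e\in D_{1/8}$ with $0<\lambda<1$. Follow the translations by $\tau e$, with $\tau$ going from $0$ to $1$ and back. The point $y^-$ stays on a segment where $\phi<1$. The point $y^+$ reaches $(1+\lambda)e$, where $\phi>1$, so one of $d+1$ consecutive windows leaves $P$.

Only finitely many words have been used, and their properties hold with a margin. By continuity in Lemma~\ref{lem:sol} and compactness of the space of sign sequences, (b) and (c) persist for nearby data.

Finally, each one-step map has determinant close to $(1\mp\delta)\det\Pi$, so words of even length give elements of $\G$. By \eqref{eq:future}, the map $g(w,\sigma')g(w,\sigma)^{-1}$ moves each $y$ by at most $\kappa\vartheta(1+|y|)$. Since $\vartheta=0$ for the data with $\eps=0$, (a) follows.
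\end{proof}

\subsection{Exact motions}

Fix data for which Lemma~\ref{lem:coarse} holds. To control the dependence on the future, we make all commands begin with a long prefix of one reference sequence $\omega$.

Fix any sequence $\sigma^0$. Let $\omega^0$ be the empty word, and put $\omega^{k+1}=\omega^kw_h$ with $h=g(\omega^k,\sigma^0)^{-1}$. We claim that
\begin{equation}\label{eq:ref}
\ell(g(\omega^k,\sigma))\le3\zeta\quad\text{and}\quad D_1\text{ is safe for }(\omega^k,\sigma),\qquad\forall k,\ \forall\sigma .
\end{equation}
Suppose this holds for $k$, so that $w_h$ is defined. By (a), $M=g(\omega^k,w_h\sigma)$ is within $\zeta$ of $h^{-1}$. Then \eqref{eq:cocycle} and (b) give
\[
\ell(g(\omega^{k+1},\sigma))\le\dist(g(w_h,\sigma)M,hM)+\dist(hM,hh^{-1})\le\zeta+2\zeta .
\]
Safety follows from $MD_1\subset D_2$. Let $\omega$ be the infinite sequence having all the $\omega^k$ as prefixes.

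Call $h\in\G$ \emph{available} on a compact set $Y$ if there are words $w^k$ such that $w^k$ begins with the first $k$ signs of $\omega$, the set $Y$ is safe for $(w^k,\omega)$, and $g(w^k,\omega)\to h$.

\begin{lemma}\label{lem:avail}
\begin{enumerate}
\item[(i)] A limit in $\G$ of maps available on $Y$ is available on $Y$.
\item[(ii)] If $h$ is available on $Y$, $h'$ is available on $Y'$ and $hY\subset\inte Y'$, then $h'h$ is available on $Y$.
\item[(iii)] Some strict contraction $q_0$ with $q_0D_{1/2}\subseteq D_{1/2}$ is available on $D_1$.
\item[(iv)] All elements of a neighbourhood $\cN$ of $I$ in $\G_0$ are available on $D_{9/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows by a diagonal choice. For (ii), let $w^k$ and $\tilde w^l$ realize $h$ and $h'$. Fix $k$ so large that $g(w^k,\omega)Y\subset\inte Y'$. As $l\to\infty$ we have $\tilde w^l\omega\to\omega$. By continuity and \eqref{eq:cocycle}, $Y$ is safe for $(w^k\tilde w^l,\omega)$ when $l$ is large, and $g(w^k\tilde w^l,\omega)\to h'g(w^k,\omega)$. Choosing $l$ large for each $k$ proves (ii).

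Let $\cS$ be the set of maps available on $D_1$, and let $\ell(h)\le2r$. By \eqref{eq:ref} and (b), $D_1$ is safe for $(\omega^kw_h,\omega)$, and $g(\omega^kw_h,\omega)$ is within $\zeta+2\cdot3\zeta=\eta$ of $h$. Any limit point of these maps belongs to $\cS$. Thus $\cS$ contains an element within $\eta$ of each such $h$. Taking $h=h_0$ gives (iii).

By Lemma~\ref{lem:SK}, each element of a neighbourhood $\cN$ of $I$ in $\G_0$ is a limit of products of elements of $\cS$ whose partial products satisfy $\ell\le8r$. These partial products send $D_{9/10}$ into $\inte D_1$. Items (ii) and (i) now give (iv).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:main} hold, and let $X$ be $X_0$ with the two constraints \eqref{eq:two} added. For every sufficiently small $\delta>0$, and then every sufficiently small $\eps>0$, the data $(A,B,F,G)$ have a neighbourhood on which the following holds. Every nonempty compact convex subset of $\R^{n-3}$ is affinely isomorphic to an exposed face of $C_\infty$.
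\end{theorem}

\begin{proof}
Choose $\delta$ as in Lemma~\ref{lem:coarse}. Choose $\eps$ so small that the data lie in the interior of the neighbourhood given there and Theorem~\ref{th:faces} applies. Both results then hold for all nearby data. Fix such data. After scaling, it suffices to show that each nonempty compact convex $K\subset\inte D_{1/2}$ equals some $K_\sigma$.

Call a word $\alpha$ \emph{good} if $K$ is safe for $(\alpha,\omega)$ and $g(\alpha,\omega)K\subset\inte D_{1/2}$. The empty word is good.

\medskip\noindent\emph{Claim.} Let $\alpha$ be good, let $N\ge1$, and let $E$ be a closed ball disjoint from $K$. There is a good word $\alpha'$ that begins with $\alpha$ followed by the first $N$ signs of $\omega$, and such that each $y\in E$ has $\xi_t(\alpha'\omega,y)\notin P$ for some $t<|\alpha'|$.

\medskip
We first locate a flat piece of constraint. The set
\[
\Theta=\{y:\ \xi_t(w_\circ\omega,y)\in P\ \ \forall t<|w_\circ|\}
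\]
is a polyhedron whose defining inequalities are all strict at $y^-$. Hence $\inte\Theta$ is safe for $(w_\circ,\omega)$. Also $y^+\notin\Theta$. By \eqref{eq:ref}, along a subsequence, $g(\omega^l,w_\circ\omega)$ converges to some $b$ with $\ell(b)\le3\zeta$. Both points $b^{-1}y^\pm$ lie in $\inte D_{1/4}$, so this open ball meets the boundary of $b^{-1}\Theta$. It therefore contains a point $p$ in the relative interior of a facet. Near $p$, the set $b^{-1}\Theta$ coincides with a half-space.

Next we position $K$ and $E$. The sets $Y=g(\alpha,\omega)K$ and $Y'=g(\alpha,\omega)E$ are compact, convex and disjoint. Take a hyperplane $H$ separating them strictly, and a point $y_*\in H$. By Lemma~\ref{lem:avail}, every power $q_0^j$ is available on $D_{1/2}$. As $j\to\infty$, it shrinks $D_{1/2}\cup Y'\cup\{y_*\}$ to the fixed point of $q_0$, which lies in $D_{1/2}$.

Rotate about $q_0^jy_*$ until $q_0^jH$ is parallel to the facet, with the image of $Y$ on the inner side. This is possible because $d\ge2$. Then translate $q_0^jy_*$ to $p$ along a segment. For large $j$, this path of rigid motions keeps $q_0^jD_{1/2}$ in $\inte D_{9/10}$. Split it into steps belonging to $\cN$. Lemma~\ref{lem:avail} then gives a map $h$, available on $D_{1/2}$, with
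\begin{equation}\label{eq:cut}
hY\subset\inte D_{1/4},\qquad bhY\subset\inte\Theta,\qquad bhY'\cap\Theta=\emptyset .
\end{equation}

Let the words $w^k$ realize $h$, and put $\alpha'=\alpha\,w^k\omega^lw_\circ$. Along $\alpha'\omega$, the map from time zero to the start of $w_\circ$ is
\[
g(\omega^l,w_\circ\omega)\ g(w^k,\omega^lw_\circ\omega)\ g(\alpha,w^k\omega^lw_\circ\omega).
\]
Take $k\ge N$ large, and then $l$ large in the subsequence. The three factors are then as close as desired to $b$, $h$ and $g(\alpha,\omega)$. The set $K$ is safe along $\alpha$ by openness. Its image enters $w^k$ inside $D_{1/2}$, which is safe for large $l$. It enters $\omega^l$ inside $D_1$, which is safe by \eqref{eq:ref}. By \eqref{eq:cut} it enters $w_\circ$ inside $\inte\Theta$, while the image of $E$ lies outside $\Theta$. Finally, $g(w_\circ,\omega)bhY\subset D_{1/4+1/10}$, so $\alpha'$ is good. The claim is proved.

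\medskip
Let $E_1,E_2,\ldots$ be closed balls, disjoint from $K$, that cover $\R^d\setminus K$. Apply the claim to them in turn, starting from the empty word, to obtain $\alpha_1,\alpha_2,\ldots$. At stage $j$, the sequence $\sigma=\alpha_j\omega$ has two properties: the windows of all points of $K$ lie in $\inte P$ before time $|\alpha_j|$, and each point of $E_j$ has a window outside $P$ before that time. By compactness of $K$ and $E_j$, both are open conditions on $\sigma$. So they hold for every sequence that begins with $\alpha_j$ and the first $N_j$ signs of $\omega$, for some $N_j\ge1$. Use $N=N_j$ at the next stage.

The words $\alpha_j$ are prefixes of a single sequence $\sigma$, which has the properties of every stage. Hence $K\subseteq K_\sigma$ and $K_\sigma\cap E_j=\emptyset$ for all $j$, that is, $K_\sigma=K$. Theorem~\ref{th:faces} completes the proof.
\end{proof}

\begin{remark}
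The $N$-step sets of \cite{FiacchiniAlamir} are affine images of affine sections of a nonnegative orthant. Suppose that the set $C_\infty$ of Theorem~\ref{th:main} had such an implicit representation, with another cone in place of the orthant. Adding the equation of an exposing hyperplane, we would represent every compact convex subset of $\R^{n-3}$ with that same cone. In particular the cone cannot be semialgebraic.
\end{remark}

\section{Dimension bound}

We now drop Assumption~\ref{ass:main} and allow any number of inputs. A compact convex set is \emph{strictly convex} if its relative boundary contains no segment. We use the following fact: a convex set of dimension at most $k+1$ has at most countably many faces of dimension $k$. Indeed, the relative interiors of such proper faces are disjoint open subsets of its relative boundary.

\begin{theorem}\label{th:bound}
Consider system \eqref{eq:system} with $n\ge4$. Suppose that $(A,B)$ is controllable and that some power $A^N$, $N\ge1$, has only positive real eigenvalues. Then the strictly convex faces of $C_\infty$ of dimension $n-2$ belong to countably many affine isomorphism classes.
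\end{theorem}

\begin{proof}
The matrix $A$ is nonsingular, and $C_\infty=X\cap Q$ with $Q=A^{-1}\big(C_\infty\oplus(-BU)\big)$. Let $\Phi$ be a strictly convex face of dimension $n-2$. Suppose that it lies in no facet of $X$, so that $\ri\Phi\subset\inte X$. We show that $A\Phi+Bu_0$ is again a face of $C_\infty$ for some $u_0\in U$.

Take $x\in\ri\Phi$, and let $\Phi'$ be the face of $Q$ with $x\in\ri\Phi'$. Since $C_\infty$ and $Q$ coincide near $x$, the two faces have the same affine hull, and $\Phi=X\cap\Phi'$. If $\Phi'\not\subseteq X$, a segment from $x$ to $\Phi'\setminus X$ crosses the boundary of $X$ at a point of $\ri\Phi'$. Near that point, $\Phi$ coincides with the polytope $X\cap\aff\Phi$, and the point is on its relative boundary. As $n-2\ge2$, this contradicts strict convexity. So $\Phi=\Phi'$.

A face of a Minkowski sum is a sum of faces. Thus $A\Phi=\Phi_1\oplus(-V)$, with $\Phi_1$ a face of $C_\infty$ and $V$ a face of the polytope $BU$. If $V$ were not a point, some linear function, nonconstant on $A\Phi$, would attain its maximum over $-V$ on a segment. The relative boundary of $A\Phi$ would then contain a segment. Hence $V=\{Bu_0\}$ and $\Phi_1=A\Phi+Bu_0$.

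Iterate this step. If some $\Phi_t$, with $\Phi_0=\Phi$, lies in a facet of $X$, it is a face of the intersection of $C_\infty$ with that facet. This intersection has dimension at most $n-1$, so only countably many classes arise in this way.

Otherwise $\Phi_{t+1}=A\Phi_t+Bu_t$ for all $t$, and the trajectory $x_t$ from a point $x_0\in\ri\Phi$ stays in $\inte X$. Choose $p_0\ne0$ such that $x_0$ maximizes $p_0^Tx$ over $C_\infty$, and put $p_t=(A^{-T})^tp_0$. If $x_t$ maximizes $p_t^Tx$ over $C_\infty$, it does so over $Q$, because $x_t\in\inte X$. Then $x_{t+1}$ maximizes $p_{t+1}^Tx$ over $C_\infty$, and $u_t$ lies in the face $U_t$ of $U$ on which $-p_{t+1}^TBu$ attains its maximum $\beta_t$. By induction this holds for all $t$, and
\begin{equation}\label{eq:tele}
p_t^Tx_t=p_{t+1}^Tx_{t+1}+\beta_t .
\end{equation}
Since $0\in C_\infty$, we have $p_t^Tx_t\ge0$, so $\sum_t\beta_t<\infty$. Since $0\in\inte U$, this gives $B^Tp_t\to0$. Controllability then gives $p_t\to0$.

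For vertices $u,u'$ of $U$, consider $p_0^TA^{-t}B(u-u')$ on a residue class of $t$ modulo $N$. It is a real exponential polynomial with positive bases, so its sign is eventually constant. Hence $(U_t)$ is eventually periodic, and only countably many such sequences of faces occur.

For each of them, let $\Gamma$ be the convex set of initial states of admissible trajectories with inputs in $U_t$ at every time $t$. Identity \eqref{eq:tele} holds along all these trajectories, so $\Gamma$ lies in the hyperplane $p_0^Tx=\sum_t\beta_t$. Since $\Phi\subseteq\Gamma\subseteq C_\infty$, the set $\Phi$ is one of the countably many faces of $\Gamma$ of dimension $n-2$.
\end{proof}

\begin{corollary}
Let $d\ge2$. There is a nonempty open set of data \eqref{eq:system} with $n$ states on which $C_\infty$ is $d$-universal if and only if $n\ge d+3$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. For necessity, recall that in each dimension at least two the $\ell_p$ balls, $2<p<\infty$, are strictly convex and pairwise not affinely isomorphic. If $n\le3$, the set $C_\infty$ has only countably many two-dimensional faces. If $4\le n\le d+2$, Theorem~\ref{th:bound} excludes $d$-universality on a dense set of data. Indeed, controllable pairs are open and dense, and nonsingular matrices whose eigenvalues have arguments in $\pi\mathbb Q$ are dense.
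\end{proof}

\section{Example}

The smallest case is $n=5$. Take the cyclic delay line
\[
x^+=(x_2,\ x_3,\ x_4,\ x_5,\ x_1+u),\qquad X_0=\B^5,\qquad U=[-1,1].
\]
With $\nu=1/3$, the construction gives
\[
X=\{x\in\B^5:\ |x_1+x_2+x_3|+\eps x_4-\eps^3x_5\le\delta\,(6+x_1)\},
\]
a box cut by two half-spaces. Let $\delta$ and then $\eps$ be small. By Theorem~\ref{th:main}, the exposed faces of $C_\infty$ include an ellipse, an affine copy of every convex polygon, and an affine copy of the convex hull of every Cantor subset of a circle. The same is true for all nearby matrices $A$, $B$ and all nearby positions of the twelve state constraints and the two input constraints. We have not computed numerical thresholds for $\delta$ and $\eps$.

\section{Conclusions}

For a controllable single-input system with $n\ge5$ states and polytopic constraints with the origin in their interiors, two more linear constraints suffice to make the maximal control invariant set $(n-3)$-universal on an open set of data. No open set of data reaches dimension $n-2$. Thus no genericity assumption restricts the affine shapes of faces of dimension at most $n-3$. The result concerns the exact set, and does not limit its approximation by $N$-step sets. We have not determined whether specially tuned data can be $(n-2)$-universal.

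\appendix
\section{Appendix}

The lemma below adapts the Solovay--Kitaev iteration \cite{DawsonNielsen,Kuperberg}. We need two additional features: the partial products must stay near the identity, and inverses of the generators are not given.

The \emph{excursion} of a product $q_k\cdots q_1$ is $\max_j\ell(q_j\cdots q_1)$. Let $\mathfrak g_0$ be the Lie algebra of $\G_0$, with the norm given by the Riemannian metric. With $r$ as in Section~\ref{sec:main}, put $\cN=\{\exp Z:\ Z\in\mathfrak g_0,\ |Z|\le r\}$. This is a neighbourhood of $I$ in $\G_0$, and $\ell\le r$ on it.

\begin{lemma}\label{lem:SK}
Let $d\ge2$. The following holds for all sufficiently small $\eta>0$. If $\cS\subseteq\G$ contains an element within $\eta$ of each $h\in\G$ with $\ell(h)\le2r$, then every element of $\cN$ is a limit of products of elements of $\cS$ with excursion at most $8r$.
\end{lemma}

\begin{proof}
Let $\cS_1=\{q\in\cS:\ell(q)\le r+\eta\}$. In the first three steps, products have factors in $\cS_1\cup\cS_1^{-1}$. For $\tau\le\eta$, let $\mathrm H(\tau,R)$ be the statement that each element of $\cN$ is within $\tau$ of a product with excursion at most $R$. By hypothesis, $\mathrm H(\eta,r+\eta)$ holds. Constants do not depend on $\cS$, $\eta$, $\tau$ or $R$.

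\emph{Step 1.} There is $\kappa_1\ge3$ with the following property. If $\mathrm H(\tau,R)$ holds, then each $f\in\G_0$ with $\ell(f)\le2\tau$ is within $\kappa_1\tau^{3/2}$ of a product that lies in $\G_0$ and has excursion at most $R+\kappa_1\sqrt\tau$.

For $d\ge2$, the algebra $\mathfrak g_0=\mathfrak{sl}_d\ltimes\R^d$ is spanned by its brackets. Fix a basis made of brackets, expand $\log f$ in it, and share each coefficient between the two arguments. This gives $\log f=\sum_i[Z_i,Z_i']$, with $Z_i,Z_i'\in\mathfrak g_0$ of size $O(\sqrt\tau)$. For small $\eta$ their exponentials belong to $\cN$. So there are products $g_i=\exp(Z_i+O(\tau))$ and $g_i'=\exp(Z_i'+O(\tau))$ with excursion at most $R$, and
\[
\prod_i g_i\,g_i'\,g_i^{-1}(g_i')^{-1}=I+\sum_i[Z_i,Z_i']+O(\tau^{3/2})=f+O(\tau^{3/2}).
\]
The left-hand side has determinant one. It consists of a bounded number of blocks, each with value within $O(\sqrt\tau)$ of $I$. The partial products of an inverted block $g^{-1}$ are those of $g$, or $I$, multiplied on the right by $g^{-1}$. Hence the excursion is at most $R+O(\sqrt\tau)$.

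\emph{Step 2.} $\mathrm H(\eta,3r)$ holds with products lying in $\G_0$.

Given $\exp Z\in\cN$, take points $I=f_0,f_1,\ldots,f_k=\exp Z$ on the path $\exp(sZ)$, $0\le s\le1$, at consecutive distances at most $\eta$. Start from $M=I$. If $M\in\G_0$ is within $\eta$ of $f_j$, apply Step~1 to $f_{j+1}M^{-1}$ and multiply $M$ on the left by the result. The new product is within $\kappa_1\eta^{3/2}\le\eta$ of $f_{j+1}$. The excursion never exceeds $2(r+\eta)+\kappa_1\sqrt\eta\le3r$.

\emph{Step 3.} If $\mathrm H(\tau,R)$ holds with products in $\G_0$, so does $\mathrm H(\tau/2,R+\kappa_1\sqrt\tau)$.

Let $M\in\G_0$ be such a product, within $\tau$ of $h\in\cN$. Then $f=M^{-1}h$ satisfies $\ell(f)\le2\tau$. Let $f'$ be its approximation from Step~1. The product $Mf'$ is within $2\kappa_1\tau^{3/2}\le\tau/2$ of $h$. Since $\ell(f')\le3\tau$, its excursion is at most $\max\{R+\kappa_1\sqrt\tau,\ R+3\tau\}=R+\kappa_1\sqrt\tau$.

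Iterating from Step~2, every element of $\cN$ is a limit of products with excursion at most $3r+\kappa_1\sqrt\eta\sum_{k\ge0}2^{-k/2}$, which is at most $4r$ for small $\eta$.

\emph{Step 4.} It remains to remove the inverses. Let $q\in\cS_1$. Put $M_0=I$ and $M_{k+1}=q_kqM_k$, where $q_k\in\cS$ is within $\eta$ of $(qM_k)^{-1}$. By induction $\ell(M_k)\le\eta$ and $\ell(qM_k)\le2r$, so this choice is possible. By compactness there are $k<l$ with $M_lM_k^{-1}$ arbitrarily close to $I$. Then
\[
q_{l-1}\,q\,q_{l-2}\cdots q\,q_k=M_lM_k^{-1}q^{-1}
\]
is a product of elements of $\cS$ arbitrarily close to $q^{-1}$. Its partial products have the form $M_jM_k^{-1}q^{-1}$ or $qM_jM_k^{-1}q^{-1}$, so its excursion is at most $2r+4\eta\le3r$. In a product from Step~3, replace each inverse factor by a sufficiently accurate approximation of this kind. The value changes arbitrarily little, and the excursion stays below $8r$.
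\end{proof}

\end{document}
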